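# Outlier Detection by Logic Programming: Exact Boolean Hierarchy Levels and Combined Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outlier for a logic program is a set of observed facts whose removal cancels a disagreement between the program and other observations. Angiulli, Greco and Palopoli proved that outlier existence for general propositional programs is $\Sigma_2^P$-complete under both brave and cautious stable model semantics. In this paper, their result is sharpened and extended. For every fixed number $n\ge2$ of observations, the problem is shown to be complete for level $2^{n+1}-4$ of the Boolean hierarchy over NP under brave semantics, and for level $3\cdot2^{n-1}-2$ under cautious semantics. Hence the two semantics differ in complexity for every $n\ge3$, unless the polynomial hierarchy collapses. The same levels are obtained, over the appropriate base classes, for disjunctive programs and for function-free first-order programs with ground observations.

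The open question of the combined complexity of such first-order programs is also settled. For non-disjunctive programs and any number of observations, existence is $\mathrm{P}^{\mathrm{NEXP}}$-complete. It is $\Sigma_3^P$-complete if arities are bounded by a constant $r\ge3$, and EXP-complete for stratified programs of unrestricted arity. Finally, the two mixed brave/cautious notions of outlier are classified, and computing the minimum outlier size for general propositional programs is proved $\mathrm{F}\Delta_3^P[O(\log)]$-complete.

# 1 Introduction

## 1.1 Statement of the Problem

Suppose that an agent trusts a logic program and receives some observations in the form of ground facts. In the framework of Angiulli, Greco and Palopoli [4], a set $O$ of observations is an *outlier* if another set $W$ of observations, its *witness*, meets two conditions. First, once $W$ is withdrawn, the program entails that all facts in $W$ are false. Second, this entailment is lost if $O$ is withdrawn as well.

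*Example 1.* Take the rule
$$\mathtt{lit(X)}\leftarrow\mathtt{lamp(X)},\ \mathtt{not}\ \mathtt{broken(X)}$$
with the trusted fact $\mathtt{lamp(l)}$, and observe $\mathtt{lit(l)}$ and $\mathtt{broken(l)}$. Without the first observation, the lamp is concluded to be dark. Without both, it is concluded to be lit. So $\{\mathtt{broken(l)}\}$ is an outlier with witness $\{\mathtt{lit(l)}\}$. ◁

The central result of [4] concerns the problem `EXISTENCE` of deciding whether there is an outlier. For propositional programs, and in data complexity, it is NP-complete in the stratified case and $\Sigma_2^P$-complete in the general case. This holds for both brave and cautious entailment. Later work reached the third level of the polynomial hierarchy with richer formalisms [1] and explored simple default theories [2, 3].

Three questions are left open in [4]:

1. What is the combined complexity for first-order programs?
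2. What happens if one condition is read bravely and the other cautiously?
3. What is the exact complexity of computing the minimum outlier size for general programs?

## 1.2 Contribution and Plan of the Paper

All programs in this paper are function-free, and all observations are ground. The contributions are the following.

▷ The complexity of `EXISTENCE` is determined for each number $n\ge 2$ of observations. For general and for disjunctive programs, it is complete for level
$$\lambda_b(n)=2^{n+1}-4\quad\text{(brave)},\qquad \lambda_c(n)=3\cdot2^{n-1}-2\quad\text{(cautious)}$$
of the Boolean hierarchy over the class that captures stable model existence (Theorem 1). For $n=2,3,4,5$, the levels are $4,12,28,60$ and $4,10,22,46$, respectively.

▷ For general propositional programs and fixed $n\ge2$, it follows that $n+1$ NP queries suffice. Unless the polynomial hierarchy collapses, $n$ queries do not, and brave detection is strictly harder than cautious detection when $n\ge3$ (Corollary 1).

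▷ Questions 1 and 2 are answered by Figure 1 (Theorem 3), which is complemented by results on the checking problems (Theorem 4). Since general propositional programs give $\Sigma_2^P$, grounding suggests $\mathrm{NEXP}^{\mathrm{NP}}$ for general first-order programs. The true answer is its subclass $\mathrm P^{\mathrm{NEXP}}$.

▷ Question 3 is answered by matching the upper bound of [4] (Theorem 5).

| Rules | Format | brave, or cautious | (1) brave, (2) cautious | (1) cautious, (2) brave |
|---|---|---|---|---|
| stratified | propositional | NP † | NP † | NP † |
| stratified | bounded arity | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| stratified | unrestricted | EXP | EXP | EXP |
| general | propositional | $\Sigma_2^P$ † | NP | $\Sigma_2^P$ |
| general | bounded arity | $\Sigma_3^P$ | $\Sigma_2^P$ | $\Sigma_3^P$ |
| general | unrestricted | $\mathrm P^{\mathrm{NEXP}}$ | NEXP | co-NEXP |
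| disjunctive | propositional | $\Sigma_3^P$ ‡ | $\Sigma_2^P$ | $\Sigma_3^P$ |
| disjunctive | bounded arity | $\Sigma_4^P$ | $\Sigma_3^P$ | $\Sigma_4^P$ |
| disjunctive | unrestricted | $\mathrm P^{(\mathrm{NEXP}^{\mathrm{NP}})}$ | $\mathrm{NEXP}^{\mathrm{NP}}$ | co-$\mathrm{NEXP}^{\mathrm{NP}}$ |

**Fig. 1.** Completeness results for `EXISTENCE`. Entries marked † are due to [4]. The entry marked ‡ has a counterpart for extended disjunctive programs in [1].

Section 2 fixes notation. Section 3 defines outliers and shows how to build programs with prescribed behavior. Section 4 determines the exact levels. Section 5 treats combined complexity, and Section 6 treats minimum-size outliers. Related work and conclusions are in Sections 7 and 8.

# 2 Preliminaries

## 2.1 Logic Programs

A *disjunctive program* is a finite set of function-free rules
$$a_1\vee\dots\vee a_h\leftarrow b_1,\dots,b_k,\ not\ c_1,\dots,\ not\ c_l\qquad(h\ge1).$$
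Rules are assumed to be safe, that is, each variable occurs in some $b_i$. As usual, a domain predicate ensures this. A program is *general* if $h=1$ in all its rules. A general program is *stratified* if no predicate depends on itself through negation.

A set $M$ of ground atoms is a *stable model* if it is a minimal model of the reduct, with respect to $M$, of the ground instantiation. A *constraint* $\leftarrow B$ abbreviates $f\leftarrow B,\ not\ f$ with a fresh letter $f$. It discards the stable models that satisfy $B$.

The splitting theorem [16] will be used in the following form. If no atom of a ground program $P_1$ occurs in a head of $P_2$, the stable models of $P_1\cup P_2$ are obtained by choosing a stable model of $P_1$ and then evaluating $P_2$ over it.

Three *formats* are considered: propositional, bounded arity (all arities are at most a fixed $r\ge3$), and unrestricted. Combining a format with general or disjunctive rules gives six *types*. Each type has a *base class* $\mathcal C$:

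| | propositional | bounded arity | unrestricted |
|---|---|---|---|
| general | NP | $\Sigma_2^P$ | NEXP |
| disjunctive | $\Sigma_2^P$ | $\Sigma_3^P$ | $\mathrm{NEXP}^{\mathrm{NP}}$ |

Deciding whether a program of a given type has a stable model is in its base class [7, 8, 9, 10]. For stratified programs, the truth of a ground atom in the unique stable model is decidable in P, $\Delta_2^P$ and EXP in the three formats, respectively [7, 8].

## 2.2 Computational Complexity

The classes $\Sigma_k^P$, $k\ge1$, are called *polynomial*, while NEXP and $\mathrm{NEXP}^{\mathrm{NP}}$ are called *exponential*. Each such class $\mathcal C$ has the following closure property.

**(CL)** A problem is in $\mathcal C$ if it can be solved by guessing a string, computing a list of polynomial-size instances of a problem in $\mathcal C$, and accepting iff all of them are positive. The guess and the computation may take polynomial time if $\mathcal C$ is polynomial, and exponential time if $\mathcal C$ is exponential.

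A function $\tau$ from strings to natural numbers with polynomially many bits is a *$\mathcal C$-threshold function* if $\{(y,i)\mid\tau(y)\ge i\}\in\mathcal C$, with $i$ in binary.

Level $k$ of the *Boolean hierarchy* over $\mathcal C$, written $\mathrm{BH}_k(\mathcal C)$, consists of the languages $\{y\mid\tau(y)\text{ is odd}\}$, where $\tau\le k$ is a $\mathcal C$-threshold function. Equivalently, these are the languages $(L_1\setminus L_2)\cup(L_3\setminus L_4)\cup\cdots$ with $L_1\supseteq\dots\supseteq L_k$ in $\mathcal C$ [6]. Put $\mathrm D(\mathcal C)=\mathrm{BH}_2(\mathcal C)$. If some $\mathrm{BH}_k(\mathrm{NP})$ with $k\geq 1$ is closed under complement, the polynomial hierarchy collapses [13].

Decision problems are compared by polynomial-time many-one reductions. A function $f$ reduces to $g$ if $f(y)=h_2(y,g(h_1(y)))$ for polynomial-time functions $h_1,h_2$. The class $\mathrm F\Delta_{k+1}^P[O(\log)]$ consists of the functions computable in polynomial time with logarithmically many $\Sigma_k^P$ queries.

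The next lemma is standard [5, 14].

**Lemma 1.** *Let a polynomial-time machine make exactly $q(y)$ queries to an oracle in $\mathcal C$, where $q$ is computable in polynomial time. Let $z(y)<2^{q(y)}$ be the sequence of correct answers, read in binary with the first answer most significant.*

1. *The function $z$ is a $\mathcal C$-threshold function.*
2. *If $\mathcal C$ is exponential or $q(y)=O(\log|y|)$, there is a $\mathcal C$-threshold function $\tau$ with $\tau(y)\le2^{q(y)}$ such that $\tau(y)$ is odd iff the machine accepts $y$.*

*Proof.* Among the answer sequences all of whose "yes" answers are correct, $z(y)$ is the largest. Point 1 follows by (CL).

Let $\alpha(i)\in\{0,1\}$ be the verdict of the machine on answer sequence $i$. Let $\tau(y)$ be the number of changes in $0,\alpha(0),\dots,\alpha(z(y))$. Its parity is $\alpha(z(y))$. By enumerating all answer sequences, the test $\tau(y)\ge i$ is turned into a single threshold test on $z(y)$. □

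# 3 Defining and Realizing Outliers

## 3.1 Formal Framework

A *rule-observation pair* $\mathcal P=\langle P^{\rm rls},\Omega\rangle$ consists of a program and a finite set $\Omega$ of ground facts. Both components are part of the input, and $n=|\Omega|$. For $S\subseteq\Omega$, let $\mathcal P_S=(P^{\rm rls}\cup\Omega)\setminus S$.

Write $P\models_b\neg W$ if some stable model of $P$ is disjoint from $W$. Write $P\models_c\neg W$ if all stable models of $P$ are disjoint from $W$.

**Definition 1.** Let $s,t\in\{b,c\}$, and let $O,W\subseteq\Omega$ be disjoint and non-empty. Then $O$ is an *$(s,t)$-outlier* with *witness* $W$ if

1. $\mathcal P_W\models_s\neg W$, and
2. $\mathcal P_{W\cup O}\not\models_t\neg W$.

An $(s,s)$-outlier is called an *$s$-outlier*. □

For $s=t$ this is Definition 1 of [4]. In that case the two conditions already force $O\ne\emptyset$. By adding constraints to the program, one sees that $\models_b$ can be tested in $\mathcal C$ and $\models_c$ in co-$\mathcal C$.

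The *trace* of a model $M$ is $\Omega\setminus M$. A *trace at $S$* is the trace of a stable model of $\mathcal P_S$, and it is always a subset of $S$. A model is disjoint from $W$ iff its trace contains $W$.

A pair is *coherent* if there is a trace at every $S\subseteq\Omega$. All pairs used for lower bounds will be coherent, so no hardness result relies on vacuous entailment.

## 3.2 Programs with Prescribed Traces

The first two lemmas collect known encoding techniques in the form needed later. A *matrix* is a Boolean function $H$ presented according to the format:

- in the propositional format, by a circuit;
- for bounded arity, by a formula $\exists V\varphi$ with $\varphi$ in 3CNF;
- in the unrestricted format, by a deterministic machine with time bound $2^p$, where $p$ is in unary. The machine reads a given string, a list $X$ of individually named bits, and two strings $Y,Z$ of $2^p$ bits, placed on separate tracks of its tape.

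Each input bit $v$ is represented by two atoms $v^0,v^1$. An *assignment* contains exactly one of them for every $v$.

**Lemma 2.** *From a matrix $H$, one can compute in polynomial time a program $Q_H$ of the same format, without negation or disjunction, in which the atoms $v^e$ occur only in bodies. Together with an assignment, $Q_H$ derives the letter $acc$ iff $H$ is true.*

*Proof.* For a circuit, use letters $g^0,g^1$ for each gate $g$ and one rule for each row of its truth table. Derive $acc$ when the output is 1.

For $\exists V\varphi$, a single large rule is used, as in [8]. Add $val_v(e)\leftarrow v^e$ for the input bits, and the facts $val_v(0),val_v(1)$ for $v\in V$. For each clause $j$, list its satisfying triples as facts of a predicate $cl_j$. The rule for $acc$ has one variable $T_v$ for each variable $v$ of $\varphi$. Its body contains all atoms $val_v(T_v)$ and, for each clause $j$ on $u,v,v'$, the atom $cl_j(T_u,T_v,T_{v'})$.

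For a machine, use the simulation that proves datalog EXP-hard [7]. It numbers time points and cells by $p$-tuples over $\{0,1\}$, defines successor and order by polynomially many positive rules, and derives each configuration from the previous one. Only the rules for time 0 have to change. They read the bits of $X$ from the letters $x^e$, and the bits in cell $I$ from atoms $in_Y^e(I)$ and $in_Z^e(I)$. □

**Lemma 3.** *Fix a type and a language $L$ in its base class. From $y$ and $1^m$, one can compute in polynomial time a program $Q$ of that type, with letters $x_1,\dots,x_m$ occurring in no head, such that for every $X\subseteq\{x_1,\dots,x_m\}$ the program $Q\cup X$ has a stable model iff $(y,X)\in L$.*

*Proof.* By the quantifier characterizations of the base classes, membership $(y,X)\in L$ can be written as $\exists Y\,\neg H(X,Y)$ for the general types, and as $\exists Y\forall Z\,H(X,Y,Z)$ for the disjunctive types. Here $H$ is a matrix computable from $y$ and $1^m$ in polynomial time.

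Start from $Q_H$. Add $x_i^1\leftarrow x_i$ and $x_i^0\leftarrow not\ x_i$. For the bits $v$ of $Y$, add $v^0\leftarrow not\ v^1$ and $v^1\leftarrow not\ v^0$. In the unrestricted format, each such family of rules is written once, with variables ranging over $\{0,1\}$.

For a general type, add $\leftarrow acc$. The claim follows by splitting.

For a disjunctive type, use saturation [9]. Add $v^0\vee v^1$, $v^0\leftarrow acc$ and $v^1\leftarrow acc$ for the bits of $Z$, together with $\leftarrow not\ acc$. Once $X$ and $Y$ are fixed, a stable model exists iff the remaining positive program has a minimal model containing $acc$. If $H$ holds for all $Z$, every model contains $acc$. If $H$ fails for some $Z$, the least model of $Q_H$ on that assignment is a model without $acc$. It is properly contained in every model with $acc$, so no such model is minimal. □

An *interval* is a pair $(U,V)$ with $U\subseteq V\subseteq\Omega$. A family $\mathcal F$ of intervals, depending on an input $y$, is *$\mathcal C$-recognizable* if membership can be decided in $\mathcal C$ from $y$ and the characteristic vectors of $U$ and $V$.

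**Lemma 4.** *Fix a type and a $\mathcal C$-recognizable family $\mathcal F$. From $y$ and a set of letters $\Omega=\{a_1,\dots,a_n\}$, one can compute in polynomial time a pair of that type whose traces at each $S$ are*
$$\{U\mid (U,V)\in\mathcal F\text{ and }U\subseteq S\subseteq V\text{ for some }V\}.$$

*Proof.* Use fresh letters $u_i,v_i$ to describe two sets $U,V$. Choose each of these letters freely, by rules $p\leftarrow not\ \bar p$ and $\bar p\leftarrow not\ p$. Add the program of Lemma 3, on fresh predicates, that tests $(U,V)\in\mathcal F$. Finally, for each $i$, add
$$a_i\leftarrow v_i,\ not\ u_i.\qquad\leftarrow a_i,\ u_i.\qquad\leftarrow not\ a_i,\ not\ u_i.$$

By splitting, the choices that survive the test are exactly the members of $\mathcal F$. For such a choice, the observations that are false after removing $S$ form the set
$$S\setminus(V\setminus U)=(S\setminus V)\cup(S\cap U).$$
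The two constraints require this set to equal $U$. Since $S\setminus V$ is disjoint from $U$, this happens iff $U\subseteq S\subseteq V$. □

# 4 The Exact Cost of the Observations

Throughout this section, one of the six types is fixed, $\mathcal C$ is its base class, $s\in\{b,c\}$, and $n\ge2$. With fewer than two observations there are no outliers.

## 4.1 Alternating Chains

Outlier existence is a Boolean function of tests in $\mathcal C$. These tests will be called *marks*.

A *brave mark* is a pair $(S,W)$ with $\emptyset\ne W\subseteq S\subseteq\Omega$. It is *true* if some stable model of $\mathcal P_S$ is disjoint from $W$. A set $E$ of brave marks is *positive* if $(W,W)\in E$ and $(S,W)\notin E$ for some $W\subsetneq S$.

A *cautious mark* is a pair $(S,w)$ with $w\in S\subseteq\Omega$. It is *true* if some stable model of $\mathcal P_S$ contains $w$. The mark $(S,w)$ *covers* every $W$ with $w\in W\subseteq S$, and it *blocks* $S$. A set $E$ of cautious marks is *positive* if some set is covered by a member of $E$ and blocked by none.

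Let $E(\mathcal P)$ be the set of true marks for the semantics $s$. By Definition 1, $\mathcal P$ has an $s$-outlier iff $E(\mathcal P)$ is positive.

An *alternating chain* of length $k$ is a sequence $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_k$ of sets of marks in which $E_i$ is positive iff $i$ is odd.

**Lemma 5.** *Every alternating chain of brave marks has length at most $\lambda_b(n)$.*

*Proof.* For each odd index $2j-1$, choose a set $W_j$ showing that $E_{2j-1}$ is positive. If $E_{2j}$ exists, it contains $(W_j,W_j)$ and is not positive. So it contains $(S,W_j)$ for all $S\supseteq W_j$, and $W_j$ cannot be chosen again. The sets $W_j$ are non-empty proper subsets of $\Omega$. Hence there are at most $2^n-2$ odd indices. □

Under cautious semantics the candidate witnesses interfere with each other. A stable model of $\mathcal P_S$ that establishes condition (2) for some $W\subsetneq S$ also prevents $S$ from being a witness. The next lemma measures this effect.

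**Lemma 6.** *Every alternating chain of cautious marks has length at most $\lambda_c(n)$.*

*Proof.* Let the chain have $r\ge1$ odd indices. For each $j\le r$, choose $W_j$ that is covered by a mark $(S_j,w_j)\in E_{2j-1}$ and is not blocked in $E_{2j-1}$. Then $w_j\in W_j\subsetneq S_j$. Moreover,
$$(S_i,w_i)\text{ does not cover }W_j\text{ for }i<j.\tag{$*$}$$
Otherwise $W_j$ would be covered in $E_{2j-2}$. As that set is not positive, $W_j$ would be blocked in it, and hence in $E_{2j-1}$.

By $(*)$, the sets $W_j$ are distinct. So the family $\mathcal W=\{\emptyset,W_1,\dots,W_r\}$ has $r+1$ members.

Let $N_j$ be the family of subsets of $S_j$ that are not contained in any $S_i$ with $i<j$. The families $N_j$ are pairwise disjoint, and their union contains $\mathcal W$. It is now shown that
$$|\mathcal W\cap N_j|\le\tfrac34|N_j|.$$

Let $\alpha$ members of $N_j$ contain $w_j$, and let $\beta$ members omit it. Adding $w_j$ maps the latter injectively to the former, so $\beta\le\alpha$.

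Suppose that $W_l\in N_j$ and $w_j\in W_l$. Then $l\ge j$, because $W_l\subseteq S_l$, and $l\le j$ by $(*)$. Thus $W_j$ is the only possible member of $\mathcal W\cap N_j$ that contains $w_j$. There are two cases.

- If $W_j\notin N_j$, then $|\mathcal W\cap N_j|\le\beta\le(\alpha+\beta)/2$.
- If $W_j\in N_j$, then its proper superset $S_j$ is in $N_j$ too, so $\alpha\ge2$. Hence $4+\beta\le3\alpha$, which gives $|\mathcal W\cap N_j|\le1+\beta\le\frac34(\alpha+\beta)$.

Summing over $j$ yields $r+1\le\frac34\cdot2^n$. The length of the chain is at most $2r\le3\cdot2^{n-1}-2$. □

## 4.2 Complexity Results

Both bounds are attained by coherent pairs, uniformly in $n$. In the *binary order*, subsets are sorted by their characteristic vectors, read as numbers. This order extends inclusion.

**Lemma 7.** *Let $\tau$ be a $\mathcal C$-threshold function. From $y$ and $1^n$ with $\tau(y)\le\lambda_s(n)$, one can compute in polynomial time a coherent pair with $n$ observations that has an $s$-outlier iff $\tau(y)$ is odd.*

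*Proof.* Let $\Omega=\{a_1,\dots,a_n\}$. For each semantics, some *base intervals* and a sequence of intervals $I_1,\dots,I_{\lambda_s(n)}$ are defined below, with $I_i$ computable in polynomial time from $i$ and $1^n$. Let $\mathcal F$ consist of the base intervals and all $I_i$ with $i\le\tau(y)$. This family is $\mathcal C$-recognizable, so Lemma 4 applies. The base intervals make the resulting pair coherent.

(Brave semantics) The only base interval is $(\emptyset,\Omega)$. List the non-empty proper subsets of $\Omega$ in binary order as $W_1,\dots,W_{2^n-2}$, and put
$$I_{2j-1}=(W_j,W_j),\qquad I_{2j}=(W_j,\Omega).$$
Condition (1) holds for a non-empty $W$ iff $W$ is a trace at $W$, that is, iff $W=W_j$ with $2j-1\le\tau(y)$.

If also $2j\le\tau(y)$, then $W_j$ is a trace at all its supersets, and condition (2) fails. So there is no outlier when $\tau(y)$ is even.

If $\tau(y)=2j-1$, the traces at $\Omega$ are $\emptyset,W_1,\dots,W_{j-1}$. None of them contains $W_j$. Hence $\Omega\setminus W_j$ is an outlier with witness $W_j$.

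(Cautious semantics) Define triples $(W_j,S_j,w_j)$ in two consecutive groups.

- In the first group, $A$ runs through the subsets of $\{a_3,\dots,a_n\}$ in binary order. Put $W_j=A\cup\{a_1\}$, $S_j=W_j\cup\{a_2\}$ and $w_j=a_1$.
- In the second group, $W_j$ runs through the non-empty subsets of $\{a_2,\dots,a_n\}$ in binary order. Put $S_j=W_j\cup\{a_1\}$, and let $w_j$ be the first element of $W_j$.

There are $2^{n-2}+2^{n-1}-1=\lambda_c(n)/2$ triples. Define the marks
$$e_{2j-1}=(S_j,w_j),\qquad e_{2j}=(W_j,w_j).$$

Every set covered by $e_{2j-1}$ or $e_{2j}$ is some $W_i$ or $S_i$ with $i\le j$. In the first group, such a set is $A'\cup\{a_1\}$ or $A'\cup\{a_1,a_2\}$ with $A'\subseteq A$. In the second group, either it contains $a_1$ and so occurred in the first group, or it is a non-empty subset of $W_j$. All these sets are blocked by $e_1,\dots,e_{2j}$. So $\{e_1,\dots,e_{2j}\}$ is not positive.

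On the other hand, $W_j$ is covered by $e_{2j-1}$ and differs from $W_1,\dots,W_{j-1}$. It also differs from $S_1,\dots,S_j$. Indeed, in the first group these sets contain $a_2$ while $W_j$ does not, and in the second group they contain $a_1$ while $W_j$ does not. So $\{e_1,\dots,e_{2j-1}\}$ is positive.

It remains to realize these marks. Take all $(S,S)$ as base intervals, and put $I_i=(S\setminus\{w\},S)$ when $e_i=(S,w)$. A base interval makes no mark true. The interval $I_i$ contributes the trace $S\setminus\{w\}$ at $S$, which makes exactly $e_i$ true. It contributes the same trace at $S\setminus\{w\}$, which makes no mark true. Therefore $E(\mathcal P)=\{e_1,\dots,e_{\tau(y)}\}$, and this set is positive iff $\tau(y)$ is odd. □

**Theorem 1.** *For each of the six types, each $s\in\{b,c\}$, and each fixed $n\ge2$, `EXISTENCE` of $s$-outliers in pairs with $n$ observations is $\mathrm{BH}_{\lambda_s(n)}(\mathcal C)$-complete.*

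*Proof.* (Membership) Let $\rho(\mathcal P)$ be the greatest length of an alternating chain contained in $E(\mathcal P)$. By Lemmas 5 and 6, $\rho(\mathcal P)\le\lambda_s(n)$.

The last member of a longest chain is positive iff $E(\mathcal P)$ is, since otherwise the chain could be extended by $E(\mathcal P)$. Thus an outlier exists iff $\rho(\mathcal P)$ is odd.

To test $\rho(\mathcal P)\ge k$, guess a chain of length $k$, check that it alternates, and verify that all marks in its last member are true. The guess and the check take time $2^{O(n)}$ times a polynomial. By (CL), $\rho$ is a $\mathcal C$-threshold function.

(Hardness) This is Lemma 7. □

The same argument applies when $n$ grows with the input.

**Theorem 2.** *Let $s\in\{b,c\}$.*

1. *If $\mathcal C$ is exponential, `EXISTENCE` of $s$-outliers is decidable in polynomial time with $n+1$ queries to $\mathcal C$. Conversely, every language decidable in polynomial time with $q(y)\ge2$ such queries, for polynomial-time computable $q$, reduces to pairs with $q(y)$ observations. In particular, the problem is $\mathrm P^{\mathcal C}$-complete.*
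2. *If $\mathcal C$ is polynomial, the same two statements hold for $n=O(\log|\mathcal P|)$ and $q(y)=O(\log|y|)$. In particular, for pairs with $n\le\log_2|\mathcal P|$ the problem is $\mathrm P^{\mathcal C[O(\log)]}$-complete.*

*Proof.* Note that $2^n\le\lambda_s(n)<2^{n+1}$ for $n\ge2$.

(Membership) In both cases, (CL) permits the $2^{O(n)}$ factor in the preceding proof. So $\rho$ is a $\mathcal C$-threshold function, and binary search finds its value with $n+1$ queries.

(Hardness) Apply Lemma 1(2), and then Lemma 7 with $n=q(y)$. For the last assertion, pad the rule component with fresh facts until $n\le\log_2|\mathcal P|$. □

**Corollary 1.** *Consider general propositional programs, and assume that the polynomial hierarchy does not collapse.*

1. *For fixed $n\ge2$ and either semantics, `EXISTENCE` is decidable in polynomial time with $n+1$ NP queries, but not with $n$.*
2. *For fixed $n\ge3$, the cautious problem with $n$ observations reduces to the brave one, but not conversely.*

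*Proof.* The positive statements follow from Theorems 1 and 2.

If $n$ queries sufficed, Lemma 1 would put the complement of the problem in $\mathrm{BH}_{2^n}(\mathrm{NP})\subseteq\mathrm{BH}_{\lambda_s(n)}(\mathrm{NP})$. By completeness, the latter class would be closed under complement.

For $n\ge3$ we have $\lambda_c(n)<\lambda_b(n)$. Complements of languages at level $k$ lie at level $k+1$, as is seen by adding 1 to $\tau$. So a reduction from the brave problem to the cautious one would close level $\lambda_c(n)$ under complement.

In both cases the polynomial hierarchy would collapse [13]. □

# 5 Combined Complexity

## 5.1 Two Reductions

The remaining lower bounds for the six types start from pairs in which only one observation can be derived by the rules.

**Lemma 8.** *Let $\Omega=\Gamma\cup\{w\}$ with $w\notin\Gamma$. Let $A,B\subseteq2^\Gamma$ be $\mathcal C$-recognizable families with $A\cup B=2^\Gamma$. One can compute in polynomial time a coherent pair whose $(s,t)$-outliers and witnesses are exactly the sets $O=T'\setminus T$ and $W=T\cup\{w\}$, where $T\subsetneq T'\subseteq\Gamma$ and*

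- *$T\in B$ if $s=b$, and $T\notin A$ if $s=c$;*
- *$T'\notin B$ if $t=b$, and $T'\in A$ if $t=c$.*

*Proof.* Apply Lemma 4 to the following intervals:
$$(T,T)\ \text{ for all }T\subseteq\Gamma,\qquad(T,T\cup\{w\})\ \text{ for }T\in A,\qquad(T\cup\{w\},T\cup\{w\})\ \text{ for }T\in B.$$
The only trace at $T\subseteq\Gamma$ is $T$. The traces at $T\cup\{w\}$ are $T$, if $T\in A$, and $T\cup\{w\}$, if $T\in B$.

So at every $S$ there is a trace, and every trace at $S$ contains $S\cap\Gamma$. Condition (2) therefore fails for all $W\subseteq\Gamma$. For $W=T\cup\{w\}$, the conditions of Definition 1 are the stated ones. □

**Lemma 9.** *Let $s\in\{b,c\}$ and $L_1,L_2\in\mathcal C$. Let $m$ and $N$ be polynomially bounded in $|y|$, and let $m$, $N$ and $j(y,u)\in\{1,\dots,N\}$ be computable in polynomial time. Put*
$$J=\{j(y,u)\mid u\in\{0,1\}^m,\ (y,u)\in L_1\setminus L_2\}.$$
*One can compute in polynomial time a coherent pair with observations $w,o_1,\dots,o_N$ and $2m$ others, such that every $s$-outlier contains some $o_j$ with $j\in J$, and $\{o_j\}$ is an $s$-outlier for every $j\in J$.*

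*Proof.* Let $\Gamma_0=\{x_i^e\mid1\le i\le m,\ e\in\{0,1\}\}$ and $\Gamma=\Gamma_0\cup\{o_1,\dots,o_N\}$. Encode $u$ by $[u]=\{x_1^{u_1},\dots,x_m^{u_m}\}$.

Let $G$ consist of the sets $T\subseteq\Gamma$ that satisfy one of the following:

- $|T\cap\Gamma_0|>m$;
- $T\cap\Gamma_0=[u]$, $o_{j(y,u)}\notin T$ and $(y,u)\in L_1$;
- $T\cap\Gamma_0=[u]$, $o_{j(y,u)}\in T$ and $(y,u)\in L_2$.

This family is $\mathcal C$-recognizable. Suppose that $T\subsetneq T'$, $T\in G$ and $T'\notin G$. Then $|T\cap\Gamma_0|\ge m\ge|T'\cap\Gamma_0|$, so both intersections equal the same code $[u]$. Since only one of $T,T'$ is in $G$, we get $o_{j(y,u)}\in T'\setminus T$ and $(y,u)\in L_1\setminus L_2$.

Conversely, for every such $u$, we have $[u]\in G$ and $[u]\cup\{o_{j(y,u)}\}\notin G$.

For $s=b$, apply Lemma 8 with $A=2^\Gamma$ and $B=G$. For $s=c$, take $B=2^\Gamma$ and $A=\{\Gamma\setminus T\mid T\in G\}$. Complementation reverses inclusion and preserves the difference of the two sets, so the outliers are the same. □

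## 5.2 Existence of Outliers

**Theorem 3.** *`EXISTENCE` is complete for the classes in Figure 1. In particular, for the six types its complexity is:*

| | $s=t$ | $(s,t)=(b,c)$ | $(s,t)=(c,b)$ |
|---|---|---|---|
| $\mathcal C=\Sigma_k^P$ | $\Sigma_{k+1}^P$ | $\mathcal C$ | $\Sigma_{k+1}^P$ |
| $\mathcal C$ exponential | $\mathrm P^{\mathcal C}$ | $\mathcal C$ | co-$\mathcal C$ |

*Proof.*

**1. Equal semantics.** The exponential case is Theorem 2. Let $\mathcal C=\Sigma_k^P$.

(Membership) Guess $O$ and $W$, and make two oracle calls.

(Hardness) A $\Sigma_{k+1}^P$ condition has the form $\exists u\,(y,u)\notin L_2$ with $L_2\in\Sigma_k^P$. Apply Lemma 9 with $N=1$ and with $L_1$ containing every string.

**2. The case $(b,c)$.** (Membership) Both conditions are in $\mathcal C$, so (CL) applies.

(Hardness) Let $L\in\mathcal C$. Use Lemma 8 with $\Gamma=\{o\}$ and $B=2^\Gamma$. Let $A=2^\Gamma$ if $y\in L$, and $A=\emptyset$ otherwise. An outlier exists iff $y\in L$.

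**3. The case $(c,b)$.** (Membership) For $\mathcal C=\Sigma_k^P$, guess $O$ and $W$ and call the oracle. In general, there is no outlier iff, for every choice of $O$ and $W$, one of two tests in $\mathcal C$ succeeds. For exponential $\mathcal C$, this statement is in $\mathcal C$ by (CL).

(Hardness) Let $L\in\mathcal C$ and $\Gamma=\{o,x_1,\dots,x_m\}$. Identify subsets of $\{x_1,\dots,x_m\}$ with strings $u$. Use Lemma 8 with
$$A=\{T\mid o\in T\},\qquad B=\{T\mid o\notin T\text{ or }(y,T\setminus\{o\})\in L\}.\tag{$**$}$$
The set $T=\emptyset$ is not in $A$, and every $T'\notin B$ is non-empty. So an outlier exists iff $(y,u)\notin L$ for some $u$. This gives $\Sigma_{k+1}^P$-hardness when $\mathcal C=\Sigma_k^P$, and co-$\mathcal C$-hardness with $m=0$.

**4. Stratified programs.** The four notions of outlier coincide.

(Membership) Guess $O$ and $W$, or enumerate them in the unrestricted format, and evaluate the two programs. This gives NP, $\mathrm{NP}^{\Delta_2^P}=\Sigma_2^P$, and EXP.

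(Hardness) The reduction follows that of [4, Theorem 2]. A condition in NP, $\Sigma_2^P$ or EXP can be written as $\exists X\,\neg H(X)$ for a matrix of the respective format. In the last case $X$ is empty and the machine needs no strings $Y,Z$.

Take $Q_H$, the rules $x^1\leftarrow x$ and $x^0\leftarrow not\ x$ for $x\in X$, and
$$w\leftarrow not\ acc,\ not\ o.$$
Let $\Omega=X\cup\{w,o\}$. Only $w$ can be derived once it is removed. So condition (2) requires an assignment that falsifies $H$. Conversely, given such an assignment, $o$ together with its false variables is an outlier with witness $\{w\}$. □

## 5.3 Outlier Checking Problems

Following [4], `OUTLIER-CHECKING` asks whether a given $O$ is an outlier, `WITNESS-CHECKING` asks whether a given $W$ is a witness, and `OW-CHECKING` asks whether a given $W$ is a witness for a given $O$.

For exponential base classes, the census method of Hemachandra [12] gives access to all outliers at once.

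**Lemma 10.** *Let $\mathcal C$ be exponential. Let $g$ have outputs of polynomial length, and be computable in exponential time from its input, which includes $\mathcal P$, together with $E(\mathcal P)$. Then $g\in\mathrm{FP}^{\mathcal C}$.*

*Proof.* There are at most $3^n$ marks. By (CL), the statement that at least $i$ marks are true is in $\mathcal C$. Binary search therefore finds $d=|E(\mathcal P)|$.

For each output bit, ask whether there is a set of $d$ true marks from which the computation of $g$ produces 1 in that bit. This query is in $\mathcal C$, and the only set of $d$ true marks is $E(\mathcal P)$. □

**Theorem 4.** *For each of the six types and for $s$-outliers, $s\in\{b,c\}$:*

1. *`OW-CHECKING` is $\mathrm D(\mathcal C)$-complete.*
2. *`WITNESS-CHECKING` is $\Sigma_{k+1}^P$-complete if $s=b$ and $\mathcal C=\Sigma_k^P$, and $\mathrm D(\mathcal C)$-complete otherwise.*
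3. *`OUTLIER-CHECKING` is $\Sigma_{k+1}^P$-complete if $\mathcal C=\Sigma_k^P$, and $\mathrm P^{\mathcal C}$-complete if $\mathcal C$ is exponential.*

*Proof.* (Membership) The $\Sigma_{k+1}^P$ bounds follow by guessing the missing set. Point 1 is the conjunction of a test in $\mathcal C$ and a test in co-$\mathcal C$.

In point 2, the statement that some $O$ satisfies condition (2) is in $\mathcal C$ for $s=c$. For $s=b$ and exponential $\mathcal C$, its negation is in $\mathcal C$. Both claims follow from (CL). In each case condition (1) lies in the complementary class.

The exponential case of point 3 follows from Lemma 10, since $E(\mathcal P)$ determines all outliers and their witnesses.

(Hardness) Lemma 9 with $m=0$ and $N=1$ gives $\mathrm D(\mathcal C)$-hardness, for $O=\{o_1\}$ and $W=\{w\}$. For the families $(**)$, the set $\{w\}$ is a brave witness iff $(y,u)\notin L$ for some $u$. This gives the $\Sigma_{k+1}^P$-hardness in point 2.

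For point 3, every language in $\mathrm{NP}^{\mathcal C}$ can be written as $\exists u\,(y,u)\in L_1\setminus L_2$ with $L_1,L_2\in\mathcal C$. The language $L_1$ says that $u$ is an accepting computation all of whose "yes" answers are correct. The language $L_2$ says that one of its "no" answers is wrong. Apply Lemma 9 with $N=1$ and $O=\{o_1\}$. □

# 6 Minimum-size Outlier Detection

Let $min(\mathcal P)$ be the least size of an $s$-outlier, or $\infty$ if there is none. Theorem 16 of [4] places this function in $\mathrm F\Delta_3^P[O(\log)]$ for general propositional programs. That bound is now shown to be exact.

**Theorem 5.** *Fix one of the six types and $s\in\{b,c\}$.*

1. *If $\mathcal C=\Sigma_k^P$, computing $min(\mathcal P)$ is $\mathrm F\Delta_{k+2}^P[O(\log)]$-complete.*
2. *If $\mathcal C$ is exponential, $min(\mathcal P)$, a minimum-size outlier with a witness, and the number of outliers are computable in $\mathrm{FP}^{\mathcal C}$. Deciding whether $min(\mathcal P)=1$ is $\mathrm P^{\mathcal C}$-complete.*

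*Proof.* Point 2 follows from Lemma 10 and the reduction for Theorem 4(3), in which $min(\mathcal P)$ is either 1 or $\infty$. Consider point 1.

(Membership) Whether some outlier has size at most $i$ is in $\Sigma_{k+1}^P$. Binary search on $i$ takes $O(\log n)$ queries.

(Hardness) Let $f$ be computed with exactly $q=O(\log|y|)$ queries to $\Sigma_{k+1}^P$. Put $N=2^q$, and let $z(y)<N$ be as in Lemma 1. Since $f(y)$ is computable in polynomial time from $y$ and $z(y)$, it suffices to build a pair with minimum outlier size $N-z(y)$.

By Lemma 1(1), there is $L_2\in\Sigma_k^P$ such that, for $1\le j\le N$,
$$z(y)\ge N-j\iff\exists u'\ (y,(j,u'))\notin L_2,$$
where $u'$ has a fixed polynomial length. Apply Lemma 9 with $u=(j,u')$, with $j(y,u)=j$, and with $L_1$ containing every string. This gives a pair $\mathcal P$ for which $\min J=N-z(y)$.

Now enlarge each observation $o_j$ to a block $B_j\ni o_j$ of $j$ observations, by adding fresh letters. Add the rules $p\leftarrow p'$ for all $p,p'\in B_j$. Call the new pair $\mathcal P'$.

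For a set $S$ of its observations, let $S^\circ$ consist of the members of $S$ outside all blocks, together with each $o_j$ such that $B_j\subseteq S$. All intervals in Lemma 8 satisfy $V\setminus U\subseteq\{w\}$, so the old rules never derive $o_j$. Consequently, the stable models of $\mathcal P'_S$ are those of $\mathcal P_{S^\circ}$, with every letter of $B_j$ taking the value of $o_j$. In particular, $\mathcal P'$ is coherent.

Let $O$ be an outlier of $\mathcal P'$ with witness $W$. If $W$ contained a non-empty proper part of a block, that part would be true in every stable model of $\mathcal P'_W$, contrary to condition (1). So each block is contained in $W$ or disjoint from it.

It follows that $(W\cup O)^\circ\setminus W^\circ$ and $W^\circ$ satisfy both conditions in $\mathcal P$. The first set is therefore an outlier of $\mathcal P$, and it contains some $o_j$ with $j\in J$. This means that $B_j\subseteq O$.

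Conversely, for $j\in J$, the outlier $\{o_j\}$ of $\mathcal P$ yields the outlier $B_j$ of $\mathcal P'$, by enlarging its witness to whole blocks. Hence $min(\mathcal P')=\min J=N-z(y)$. □

# 7 Related Work

## 7.1 Outlier Detection Using Logic

The closest work is [4], which supplies the definition, the decision problems and the three questions of Section 1.1. Two of its devices are reused above: an observation acting as a switch, and observations that derive one another in order to force a larger outlier.

Angiulli, Ben-Eliyahu-Zohary and Palopoli [1] study default logic and extended disjunctive programs, where the hardest detection problems reach the third level of the polynomial hierarchy. They later showed that existence remains NP-complete for very simple default theories [2], and identified tractable cases for a stronger notion of outlier [3]. These classifications concern propositional theories. No exact bound in terms of the number of observations, and no classification of the combined complexity, appears to have been given before.

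## 7.2 Bounded Queries and Non-ground Programs

Locating a Boolean combination of NP tests by counting its changes along increasing chains is the classical mind-change technique [5, 6]. Its counterpart in the exponential hierarchies is developed by Malizia [17]. The equality $\mathrm{NP}^{\mathrm{NEXP}}=\mathrm P^{\mathrm{NEXP}}$ and the census argument are due to Hemachandra [12]. Completeness for $\mathrm P^{\mathrm{NEXP}}$, through conditions of the form $\exists u\,(y,u)\in L_1\setminus L_2$, has also been obtained for query answering under existential rules [11]; see also [15].

The encodings in Lemmas 2 and 3 come from [7, 8, 9]. The steps specific to this paper are the interval construction of Lemma 4, the extremal bound of Lemma 6, and the matching realizations of Lemma 7.

# 8 Conclusion

With $n\ge2$ observations and general or disjunctive rules, outlier existence is complete for level $2^{n+1}-4$ of the Boolean hierarchy over the base class under brave semantics. Under cautious semantics the level is $3\cdot2^{n-1}-2$. The uniform version of this result shows that general function-free first-order programs have combined complexity $\mathrm P^{\mathrm{NEXP}}$. The mixed semantics and the minimum outlier size have been classified with the same construction.

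Some cases are not covered. The pairs of Lemma 4 are coherent but use constraints, so the exact levels for programs without odd cycles through negation remain to be determined. It would also be interesting to know the exact levels for default theories, and how the levels change when the size of the witness is bounded.

# References

1. F. Angiulli, R. Ben-Eliyahu-Zohary, L. Palopoli. Outlier detection using default reasoning. *Artificial Intelligence* 172, 2008.
2. F. Angiulli, R. Ben-Eliyahu-Zohary, L. Palopoli. Outlier detection for simple default theories. *Artificial Intelligence* 174, 2010.
3. F. Angiulli, R. Ben-Eliyahu-Zohary, L. Palopoli. Outlier detection in default logics: the tractability/intractability frontier. arXiv:1109.4623.
4. F. Angiulli, G. Greco, L. Palopoli. Outlier detection by logic programming. *ACM Transactions on Computational Logic* 9(1), 2007. arXiv:cs/0409019.
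5. R. Beigel. Bounded queries to SAT and the Boolean hierarchy. *Theoretical Computer Science* 84, 1991.
6. J.-Y. Cai, T. Gundermann, J. Hartmanis, L. Hemachandra, V. Sewelson, K. Wagner, G. Wechsung. The Boolean hierarchy I: structural properties. *SIAM Journal on Computing* 17, 1988.
7. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33, 2001.
8. T. Eiter, W. Faber, M. Fink, S. Woltran. Complexity results for answer set programming with bounded predicate arities and implications. *Annals of Mathematics and Artificial Intelligence* 51, 2007.
9. T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 1995.
10. T. Eiter, G. Gottlob, H. Mannila. Disjunctive Datalog. *ACM Transactions on Database Systems* 22, 1997.
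11. T. Eiter, T. Lukasiewicz, L. Predoiu. Generalized consistent query answering under existential rules. In *Proc. KR*, 2016.
12. L. Hemachandra. The strong exponential hierarchy collapses. *Journal of Computer and System Sciences* 39, 1989.
13. J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing* 17, 1988. Erratum, ibid. 20, 1991.
14. M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences* 36, 1988.
15. T. Lukasiewicz, E. Malizia, C. Molinaro. Explanations for inconsistency-tolerant query answering under existential rules. In *Proc. AAAI*, 2020.
16. V. Lifschitz, H. Turner. Splitting a logic program. In *Proc. ICLP*, 1994.
17. E. Malizia. Hausdorff reductions and the exponential hierarchies. arXiv:2402.00791.
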